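# DPK with a Fixed Virtual System: Nearly Optimal Approximation of the First Piola-Kirchhoff Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the DPK network of Hu, Yang and Yuan, which computes the first Piola-Kirchhoff stress from the unordered lengths of deformed virtual atoms. For any finite symmetry group, at most ten fixed weight vectors suffice to approximate the stress of every invariant $W^{n,\infty}$ energy, $n\ge2$, at all deformations whose principal stretches lie in a given compact subset of $(0,\infty)$. Accuracy $\epsilon$ takes $O(\epsilon^{-3/(n-1)}\log(1/\epsilon))$ parameters, and the exponent is optimal for a bounded number of virtual atoms. For full cubic symmetry, the smallest virtual system that serves all energies has exactly 26 atoms. On a ball of strains, the simplified DPK approximates precisely the energies that obey the Cauchy relations. For this class we determine, up to logarithms, the approximation rate in the number of atoms and the minimax learning rate.

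**AMS subject classifications:** 68T07, 74B20, 41A25

**Key words:** Piola-Kirchhoff stress, deep neural networks, material symmetry, Cauchy relations.

## 1 Introduction

A multiscale simulation of a crystal evaluates an atomistic stress at a great many deformations. A neural network can replace these evaluations, provided that it respects frame-indifference and the point group $G$. The DPK network of Hu, Yang and Yuan [1] has both symmetries by construction. It deforms a $G$-invariant set of $M$ virtual atoms and differentiates a permutation-invariant network of their lengths.

Theorem 2.3 of [1] approximates the virial stress of $N_a$ atoms with a $W^{n,\infty}$ potential. It takes $M=N_a(N_a-1)$ and averages over $M!$ permutations. Through [2], its bound on the number of neurons is of order $\epsilon^{-M/(n-1)}\log^2(1/\epsilon)$. Step (2.24) of its proof uses invariance of the potential under all permutations of the pair distances, which many-body potentials generally lack. The authors expect a much smaller virtual system to suffice, and support this by experiments with a simplified network. For that network they prove learnability relative to the best member of the class [1, Theorem 2.5], but no approximation theorem.

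Much has since been learned about related architectures. Yang, Yang and Xiang [3] obtained nearly optimal $W^{1,\infty}$ rates for ordinary ReLU networks. These rates survive averaging over $G$ when the entries of the strain are available as inputs. Group symmetrization and universality for polyconvex models are treated in [4, 5]. Siegel et al. [6] obtained optimal exponents for several invariant architectures, including those based on sorting. Their results concern function values and smoothness of order at most one, so they do not control a stress. The difficulty for DPK is that it sees only unordered lengths. Such data can determine an orbit [7, 8], but no bi-Lipschitz invariant is differentiable at a symmetric state [9], such as the undeformed crystal.

In this article we overcome this difficulty and obtain the following results.

- At most ten weight vectors, chosen independently of the energy, of $N_a$ and of $\epsilon$, give uniform approximation of all invariant $W^{n,\infty}$ hyperelastic laws on a compact set of invertible deformations. The network has size $O(\epsilon^{-3/(n-1)}\log(1/\epsilon))$ and needs no average over permutations. For bounded $M$ the exponent is optimal.
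- For the cubic group of order 48, the least number of atoms in a virtual system that serves all energies is 26.
- On a ball of strains, the simplified network reaches exactly the solutions of the Cauchy relations. For $W^{n,\infty}$ solutions, its worst-case error is $M^{-(n-1)/2}$ and the minimax squared error from $m$ noisy samples is $m^{-(2n-2)/(2n+1)}$, both up to logarithms.

Section 2 contains the approximation and learnability theorems. Section 3 treats cubic crystals, and Section 4 concludes. The lower bound for the simplified network and the learnability theorem are proved in the appendix.

## 2 Approximation of PK stress by symmetric networks

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices. Matrix norms $|\cdot|$ are Frobenius norms. A finite group $G\subset O(3)$ acts on $\mathbb S$ by $H\cdot C=HCH^T$. For a subgroup $G'$, let $\mathbb S^{G'}$ be its fixed space and $\Pi_{G'}$ the orthogonal projection onto it. Put $d=\dim\mathbb S^G$, so that $1\le d\le6$.

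A $G$-invariant energy $U$ on $\mathbb S$ has the first Piola-Kirchhoff (PK) stress
$$P_U(F)=2F\,\nabla U(C),\qquad C=F^TF .$$
Fix $\kappa>1$ and an integer $n\ge2$. Let $\mathcal D_\kappa$ be the set of $F$ with singular values in $[\kappa^{-1},\kappa]$, and let $\mathcal K_\kappa$ be the convex set of the corresponding $C$. Let $\mathcal U_n$ be the set of $G$-invariant $U$ with $\|U\|_{W^{n,\infty}(\mathbb S)}\le1$.

The letter $c$ and the symbol $O(\cdot)$ denote constants that may depend on $G$, $n$, the domain, and a virtual system that has been fixed. They never depend on $U$ or on the accuracy.

### 2.1 Virial stress and DPK

For atoms $X_1,\dots,X_{N_a}$ with potential $V$ and volume $\Omega$, the virial stress is $P_U$ with
$$U(C)=\Omega^{-1}V\Big(\big((X_{ij}^TCX_{ij})^{1/2}\big)_{i\ne j}\Big),\qquad X_{ij}=X_i-X_j. \tag{2.1}$$

**Definition 2.1** (DPK [1]). *Let $w_1,\dots,w_N\in\mathbb R^3$ be nonzero weight vectors. The elements $\tilde w_1,\dots,\tilde w_M$ of their $G$-orbits are the virtual atoms. Put $x(F)=(|F\tilde w_i|)_{i\le M}$. For a dense ReLU network $g$, let $f(x)=\frac1{M!}\sum_{\tau\in S_M}g(\tau x)$. The DPK stress is*
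$$P_\xi(F)=F\sum_{i=1}^M\xi_i\,\frac{\tilde w_i\otimes\tilde w_i}{|F\tilde w_i|},\qquad \xi=\nabla f(x(F)). \tag{2.2}$$
*Its size is the number of weights and biases of $g$.*

The points $x(F)$ may all lie on kinks of $f$, so an almost-everywhere bound in $\mathbb R^M$ is not enough. Let $\partial f(x)$ be the Clarke gradient, that is, the convex hull of the gradients of the affine pieces adjacent to $x$. We say that a DPK has *error at most $\epsilon$* on a set if
$$|P_\xi(F)-P_U(F)|\le\epsilon\quad\text{for every $F$ in the set and every }\xi\in\partial f(x(F)).$$
Choosing the $\xi$ of least norm preserves both symmetries exactly.

The DPK energy is $\mathcal E(C)=f(x(\sqrt C))$. By the chain rule [10, Theorem 2.3.10], its Clarke gradient consists of matrices of the form $\frac12F^{-1}P_\xi(F)$. Therefore
$$\text{error}\le\epsilon\text{ on }\mathcal D_\kappa\quad\Longrightarrow\quad \mathcal E-U\text{ is }\kappa\epsilon\text{-Lipschitz on }\mathcal K_\kappa. \tag{2.3}$$

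### 2.2 DPK with a fixed virtual system

List the atoms orbit by orbit, and call the indices of one orbit a *block*. Let $\Sigma\subset S_M$ be the group preserving every block. Define $A:\mathbb S\to\mathbb R^M$ by $(AC)_i=\tilde w_i^TC\tilde w_i$. With coordinatewise squares, $x(F)^2=AC$. Each $H\in G$ gives a permutation $\pi_H\in\Sigma$ with $A(H\cdot C)=\pi_HAC$. A *tie class* of $C$ is a maximal subset of one block on which $AC$ is constant.

**Definition 2.2** (Admissible system). *The weight vectors are admissible if the following hold.*

- **(A1)** *If $AC'=\sigma AC$ with $\sigma\in\Sigma$, then $C'\in G\cdot C$.*
- **(A2)** *If $E\in\mathbb S$ is fixed by the stabilizer of $C$, and $AE$ sums to zero on every tie class of $C$, then $E=0$.*
- **(A3)** *$|w_{j+1}|>\kappa^2|w_j|$ for $j<N$.*

Condition (A1) makes $A$ injective. Rescaling the $w_j$ does not affect (A1) or (A2), so (A3) can always be arranged.

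**Theorem 2.1** (Approximation of DPK).

1. *There is an admissible system with $N=\max\{d,12-2d\}\le10$ weight vectors.*
2. *Fix any admissible system. For every $U\in\mathcal U_n$ and $\epsilon\in(0,1/2)$, there is a permutation-invariant ReLU network $g=f$ of size at most*
$$c\,\epsilon^{-3/(n-1)}\log(1/\epsilon)$$
*whose DPK has error at most $\epsilon$ on $\mathcal D_\kappa$.*
3. *For every $M$ there is $c_M>0$ with the following property. For all small $\epsilon$, some $U\in\mathcal U_n$ has no DPK of error at most $\epsilon$ on $\mathcal D_\kappa$ with at most $M$ atoms and size at most $c_M\epsilon^{-3/(n-1)}$. Here the atoms may depend on $U$ and $\epsilon$.*

We first collect two facts on ReLU networks, and then prove a geometric lemma. Write $\rho(t)=\max(t,0)^2$.

**Lemma 2.1** ([3], dimension six and fixed width). *Let $\|u\|_{W^{n,\infty}((0,1)^6)}\le1$. For each integer $L\ge1$, a ReLU network of width $c$ and depth $cL\log(2L)$ approximates $u$ in $W^{1,\infty}((0,1)^6)$ within $cL^{-(n-1)/3}$.*

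**Lemma 2.2** (after [2, 11]). *Let $\Phi$ be computed from $p$ inputs by $q$ operations. Each operation is either $\rho$ or an affine function with coefficients bounded by $\Lambda\ge2$. For $\eta\in(0,1/2)$, a ReLU network of width $c$ and depth $c\log(\Lambda/\eta)$ approximates $\Phi$ in $W^{1,\infty}((-\Lambda,\Lambda)^p)$ within $\eta$, where $c=c(p,q)$.*

*Proof.* The piecewise linear interpolant of $t^2$ on $[0,1]$ with mesh $2^{-k}$ is a network of fixed width and depth $O(k)$ [11]. Its $W^{1,\infty}$ error is at most $2^{-k}$. All intermediate values of $\Phi$, and their Lipschitz constants, are at most $\Lambda^c$. Replace each $\rho$ by the rescaled interpolant applied to $\max(t,0)$. Since $\rho'$ is Lipschitz, each operation turns an accumulated $W^{1,\infty}$ error $a\le1$ into at most $\Lambda^c(a+2^{-k})$. Take $k=\lceil c\log(\Lambda/\eta)\rceil$. $\square$

The next lemma is the main step. Near a symmetric state it recovers only the symmetric part of the strain, but does so by a linear map. Blending local choices with weights is also the idea behind the weighted frames of [12], which preserve continuity. Here we need to control derivatives.

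**Lemma 2.3** (Local recovery of the strain). *Assume (A1) and (A2). There are finitely many linear maps $D_X:\mathbb R^M\to\mathbb S$ and, for each $\delta\in(0,1/2)$, functions $\omega_X\in C^1(\mathbb R^M;[0,1])$ with these properties.*

*(a) $|\nabla\omega_X|\le c/\delta$, and $\sum_X\omega_X=1$ on $\sigma A\mathbb S$ for every $\sigma\in\Sigma$. Each $\omega_X$ has the form in Lemma 2.2, with $q\le c$ and $\Lambda\le c\delta^{-2}$.*

*(b) If $\sigma\in\Sigma$ and $\sigma AC\in\operatorname{supp}\omega_X$, there are $H\in G$ and a subgroup $G'$ such that*
$$D_X\sigma AC'=H\cdot\Pi_{G'}C'\quad\text{for all }C'\in\mathbb S,\qquad |C-\Pi_{G'}C|\le c\delta .$$

*Proof.* Call the subspaces $\sigma A\mathbb S$ *sheets*. Let $X$ range over all intersections of one or more sheets.

*The maps $D_X$.* Choose $y\in X$ whose stabilizer $\Sigma_y$ fixes $X$ pointwise. This is possible because $X$ is not a finite union of proper subspaces. Write $y=\sigma_0AC_0$, and let $G_0$ be the stabilizer of $C_0$. Let $Q$ be the average of the permutations in $\Sigma_y$.

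For $H\in G_0$ we have $\sigma_0\pi_H\sigma_0^{-1}\in\Sigma_y$. Together with the injectivity of $A$, this gives
$$Q\sigma_0A=Q\sigma_0A\,\Pi_{G_0},\qquad X\subset\sigma_0A\,\mathbb S^{G_0}.$$
The entries of $Q\sigma_0AE$ are the averages of $AE$ over the tie classes of $C_0$. So (A2) says that $Q\sigma_0A$ is injective on $\mathbb S^{G_0}$. Choose a linear map $D$ with $DQ\sigma_0A=\Pi_{G_0}$, and put $D_X=DQ$.

Suppose now that $X\subset\sigma A\mathbb S$, and write $y=\sigma AC_1$. By (A1), $C_0=H\cdot C_1$ for some $H\in G$. Hence $\sigma=\tau\sigma_0\pi_H$ with $\tau\in\Sigma_y$. Since $Q\tau=Q$ and $\tau X=X$, the group $G'=H^{-1}G_0H$ satisfies
$$D_X\sigma AC'=\Pi_{G_0}(H\cdot C')=H\cdot\Pi_{G'}C',\qquad X\subset\sigma A\,\mathbb S^{G'}. \tag{2.4}$$

*The weights.* There is $c_0\ge1$ such that
$$\operatorname{dist}(y,X\cap Y)\le c_0\operatorname{dist}(y,X)$$
for all $X$, all sheets $Y$ and all $y\in Y$. Indeed, the two distances are seminorms on $Y$ with the same kernel. The spline
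$$\theta(t)=1-\tfrac12\rho(t-1)+\rho(t-2)-\tfrac12\rho(t-3)$$
takes values in $[0,1]$, equals $1$ for $t\le1$, and vanishes for $t\ge3$. Order the subspaces $X$ by increasing dimension, and set
$$\delta_X=(4c_0)^{-\dim X}\delta,\qquad \theta_X(y)=\theta\big(\operatorname{dist}(y,X)^2/\delta_X^2\big),\qquad \omega_X=\theta_X\prod_{X'<X}(1-\theta_{X'}).$$
Then $\sum_X\omega_X=1-\prod_X(1-\theta_X)$, and (a) follows.

Let $y=\sigma AC\in\operatorname{supp}\omega_X$, so that $\operatorname{dist}(y,X)\le2\delta_X$. If $X\not\subset\sigma A\mathbb S$, then $X'=X\cap\sigma A\mathbb S$ has smaller dimension, and
$$\operatorname{dist}(y,X')\le2c_0\delta_X\le\delta_{X'}/2 .$$
The factor $1-\theta_{X'}$ would then vanish near $y$, a contradiction. Thus (2.4) applies, and
$$|C-\Pi_{G'}C|=\operatorname{dist}(C,\mathbb S^{G'})\le c\operatorname{dist}(y,X)\le c\delta .\qquad\square$$

*Proof of Theorem 2.1.* **Part 1.** We adapt the dimension count of [7, 8] to rank-one measurements and to the additional condition (A2). We show that almost every $(w_1,\dots,w_N)$ satisfies (A1) and (A2).

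For almost every choice, the orbits are distinct and each has $|G|$ elements. The sum of $AC$ over block $j$ is then $|G|\,w_j^T(\Pi_GC)w_j$. Since $N\ge d$, these sums determine $\Pi_GC$ for almost every choice. Adding an invariant matrix to $C$ changes neither its stabilizer nor its tie classes. So a counterexample $(C,C')$ to (A1), or $(C,E)$ to (A2), can be taken in the unit sphere of $((\mathbb S^G)^\perp)^2$. This sphere is empty if $d=6$, and otherwise has dimension $11-2d$.

A counterexample forces every $w_j$ to be a zero of a nonzero polynomial in $w$, namely
$$\prod_{H\in G}w^T(C'-H\cdot C)w\qquad\text{or}\qquad (w^TEw)\prod_{H\cdot C\ne C}w^T(H\cdot C-C)w .$$
The first case is immediate. In the second, suppose the polynomial does not vanish at $w_j$. Then the tie class of $w_j$ is its orbit under the stabilizer $G_C$, and the sum of $AE$ over it is $|G_C|\,w_j^TEw_j\ne0$.

The counterexamples, together with such $N$-tuples, form a semialgebraic set of dimension at most $11-2d+2N<3N$. Its projection to $\mathbb R^{3N}$ is a null set. Rescaling gives (A3).

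**Part 2.** It suffices to reach error $c\epsilon$. Take $\delta=\epsilon$ in Lemma 2.3, and put
$$\Phi(x)=\sum_X\omega_X(x^2)\,U(D_Xx^2).$$
For $\sigma\in\Sigma$,
$$\Phi(\sigma x(F))-U(C)=\sum_X\omega_X(\sigma AC)\,\big[U(D_X\sigma AC)-U(C)\big].$$
By Lemma 2.3(b), each bracket that contributes near a given $C$ is the function $U(\Pi\,\cdot)-U$, where $\Pi=\Pi_{G'}$ and $|C-\Pi C|\le c\delta$. Invariance gives $\nabla U(\Pi C)\in\mathbb S^{G'}$, which is orthogonal to $C-\Pi C$. By Taylor's formula the bracket is $O(\delta^2)$. Its gradient is $\nabla U(\Pi C)-\nabla U(C)=O(\delta)$. Since $|\nabla\omega_X|\le c/\delta$, we obtain
$$\partial_F\big[\Phi(\sigma x(F))\big]=P_U(F)+O(\epsilon),\qquad F\in\mathcal D_\kappa,\ \sigma\in\Sigma. \tag{2.5}$$

Next we replace $\Phi$ by a network. Fix a cube $(0,b)^M$ containing $x(\mathcal D_\kappa)$. Fix a ball $B\subset\mathbb S$, centered at $0$, that contains $\mathcal K_\kappa$ and all the sets $D_X([-1,b^2+1]^M)$. Apply Lemma 2.1 on a cube containing $B$, and average over $G$. This gives a $G$-invariant network $\phi$ of width $c$ and depth $c\epsilon^{-3/(n-1)}\log(1/\epsilon)$ such that $e=\phi-U$ satisfies $\|e\|_{W^{1,\infty}(B)}\le\epsilon$.

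Lemma 2.2 gives networks $s$, $\hat\omega_X$ and $\operatorname{mult}$, of width $c$ and depth $c\log(1/\epsilon)$. They approximate $x^2$, $\omega_X(x^2)$ and the product of two bounded numbers, respectively, within $\epsilon^2$ in $W^{1,\infty}$. Define
$$h(x)=\sum_X\operatorname{mult}\big(\hat\omega_X(x),\,\phi(D_Xs(x))\big),\qquad g=h\circ\operatorname{sort}.$$
Sorting in increasing order takes a fixed number of maxima and minima. So $g$ is a permutation-invariant ReLU network of the stated size.

To estimate its gradient, put
$$r_X(x)=\phi(D_Xs(x))-U(D_Xx^2)=e(D_Xs(x))+\big[U(D_Xs(x))-U(D_Xx^2)\big].$$
Since $U\in W^{2,\infty}$, the function $r_X$ is $c\epsilon$-Lipschitz, and $r_X(x)=e(D_Xx^2)+O(\epsilon^2)$. The difference $h-\Phi-\sum_X\omega_X(x^2)r_X$ has Lipschitz constant at most $c\epsilon^2/\delta=c\epsilon$. Hence, almost everywhere in the cube,
$$\nabla h=\Xi+O(\epsilon),\qquad \Xi(x):=\nabla\Phi(x)+\sum_Xr_X(x)\,\nabla[\omega_X(x^2)].$$

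The field $\Xi$ is continuous. So every $\xi\in\partial g(x(F))$ lies within $c\epsilon$ of the convex hull of the vectors $\sigma^T\Xi(\sigma x(F))$, where $\sigma$ ranges over the permutations that sort $x(F)$. By (A3), these permutations belong to $\Sigma$. The stress (2.2) of such a vector is
$$\partial_F\big[\Phi(\sigma x(F))\big]+\sum_Xr_X(\sigma x(F))\,\partial_F\big[\omega_X(\sigma AC)\big]. \tag{2.6}$$
In each nonzero term of the sum, Lemma 2.3(b) and the invariance of $e$ give
$$r_X(\sigma x(F))=e(\Pi C)+O(\epsilon^2)=e(C)+O(\epsilon^2).$$
The common value $e(C)$ cancels, because $\sum_X\omega_X(\sigma AC)\equiv1$. The sum in (2.6) is therefore $O(\epsilon^2/\delta)=O(\epsilon)$. With (2.5), this proves Part 2.

**Part 3.** We use the VC-dimension method of [11]. Constants may now depend on $M$. Choose a ball $B_0\subset\mathcal K_\kappa$ that is disjoint from $H\cdot B_0$ for all $H\ne\pm I$ in $G$. It contains $J\ge\lambda^{-6}/c$ disjoint balls of small radius $\lambda$. Let $C_l$ be their centers, and choose a boundary point $C_l'$ of each.

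Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. For $s\in\{\pm1\}^J$, define
$$U_s=a\lambda^n\sum_ls_l\,\psi\big((C-C_l)/\lambda\big)\quad\text{on }B_0,$$
and extend it by symmetry and by zero. For a small fixed $a$, we have $U_s\in\mathcal U_n$. Take $\lambda=c_1\epsilon^{1/(n-1)}$ with $c_1$ large. By (2.3), any DPK of error at most $\epsilon$ for $U_s$ satisfies
$$\operatorname{sign}\big(\mathcal E(C_l)-\mathcal E(C_l'))=s_l\quad\text{for all }l.$$

Fix an architecture of size at most $S$, and regard the atoms as $3M$ further parameters. Every value computed in $\mathcal E(C)-\mathcal E(C')$ is an affine combination of at most $2M$ square roots, which we store by its coefficients. Its sign can be found in a bounded number of arithmetic operations and comparisons. Indeed, the sign of $\alpha+\beta\sqrt q$ is determined recursively by those of $\alpha$, $\beta$ and $\alpha^2-\beta^2q$.

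The classifier $\operatorname{sign}(\mathcal E(C)-\mathcal E(C'))$ thus takes at most $cS$ operations. A class with $p$ parameters computed in $t$ such operations has VC-dimension $O(pt)$ [13]. Here this is at most $v=cS^2$. There are at most $M2^S$ architectures. If all $U_s$ can be approximated and $J\ge v$, Sauer's lemma gives
$$2^J\le M2^S(3J/v)^v.$$
In all cases $J\le cS^2$, so $S\ge\epsilon^{-3/(n-1)}/c$. $\square$

The number in Part 1 is optimal for triclinic ($d=6$) and monoclinic ($d=4$) crystals. Indeed, if $N<d$, some nonzero $E\in\mathbb S^G$ has $AE=0$. Then $\mathcal E(I+tE)=\mathcal E(I)$, and (2.3) rules out the approximation of $|C-I|^2$.

**Corollary 2.1** (Virial stress). *Suppose $G$ permutes the atoms $X_i$, and $V\in W^{n,\infty}((0,1)^{N_a(N_a-1)})$ is invariant under relabeling of the atoms. Let $\mathcal D$ be a compact set of invertible $F$ with all $|FX_{ij}|<1$. Then the virial stress is approximated within $\epsilon$ on $\mathcal D$ by a DPK with at most $10|G|$ atoms and size $O(\epsilon^{-3/(n-1)}\log(1/\epsilon))$. The implied constant depends on the crystal, on $V$ and on $\mathcal D$.*

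*Proof.* The energy (2.1) is $G$-invariant and locally $W^{n,\infty}$ on the open set $\{C>0: X_{ij}^TCX_{ij}<1\}$. Multiply it by an invariant cutoff equal to one near $\{F^TF:F\in\mathcal D\}$. Normalize, and apply Theorem 2.1 with $\mathcal D\subset\mathcal D_\kappa$. $\square$

Unlike the statement in [1], the corollary keeps $F$ away from singular matrices.

### 2.3 The simplified network and the Cauchy relations

**Definition 2.3** (Simplified DPK [1]). *For a univariate ReLU network $\tilde g$, the simplified DPK stress is*
$$P(F)=F\sum_{i=1}^M\tilde g(|F\tilde w_i|)\,\tilde w_i\otimes\tilde w_i. \tag{2.7}$$

Let $\partial_{ij}$ be the derivative along $\frac12(e_i\otimes e_j+e_j\otimes e_i)$. The *Cauchy relations* are
$$\partial_{ij}\partial_{kl}U=\partial_{ik}\partial_{jl}U, \tag{2.8}$$
understood in distributions. Their necessity for pair potentials is classical; see [14]. The qualitative converse below is a local relative of the closure theorem for ridge functions in [15]. The rates build on methods of Petrushev [16] and Maiorov [17] for unrestricted ridge directions.

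Fix $0<r<R<1$. Put $B_r=\{C:|C-I|<r\}$ and $\mathcal G_r=\{F:F^TF\in B_r\}$. Let $\mathcal C_n$ consist of the $G$-invariant solutions of (2.8) on $B_R$ with $\|U\|_{W^{n,\infty}(B_R)}\le1$.

**Theorem 2.2** (Approximation of simplified DPK).

1. *Let $U\in C^1(B_R)$ be $G$-invariant. Then $P_U$ is a locally uniform limit on $\mathcal G_R$ of stresses (2.7) if and only if (2.8) holds.*
2. *Let $P$ range over the stresses (2.7) with at most $M$ atoms and $\tilde g$ of any size. For all large $M$,*
$$\frac{M^{-(n-1)/2}}{c\,(\log M)^{n/2}}\le\sup_{U\in\mathcal C_n}\ \inf_P\ \sup_{\mathcal G_r}|P-P_U|\le c\,M^{-(n-1)/2}.$$
*The upper bound holds with atoms independent of $U$.*

We need two known facts about the closed unit ball $B$ of $\mathbb S\cong\mathbb R^6$. Let $\mathcal V_j$ be the space of polynomials of degree at most $j$ that are orthogonal in $L^2(B)$ to all polynomials of lower degree. Let $\operatorname{proj}_j$ be the orthogonal projection onto it. Let $q_j$ be the monic orthogonal polynomial of degree $j$ for the weight $(1-t^2)^{5/2}$ on $[-1,1]$.

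**Lemma 2.4** ([16, 18]). *For $|Y|=1$, the polynomial $z\mapsto q_j(\langle Y,z\rangle)$ belongs to $\mathcal V_j$. If $\beta$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$, then the operators $T_k=\sum_j\beta(j/k)\operatorname{proj}_j$ are uniformly bounded on $C(B)$.*

Let $\mathcal P_k$ be the span of the functions $(v^TCv)^j$ with $|v|=1$ and $j\le k$. The totally symmetric tensors of order $2j$ on $\mathbb R^3$ form a space of dimension $(j+1)(2j+1)$, spanned by the tensors $v^{\otimes2j}$. In particular, $\dim\mathcal P_k\le ck^3$.

**Lemma 2.5.** *For $U\in\mathcal C_n$ and $k\ge1$, some $G$-invariant $p\in\mathcal P_{2k}$ satisfies $\sup_{B_r}|\nabla U-\nabla p|\le ck^{1-n}$.*

*Proof.* Use the coordinate $z=2(C-I)/(r+R)\in B$, and take $p=T_kU$. This polynomial is invariant, since $T_k$ commutes with orthogonal maps.

As $T_k$ reproduces polynomials of degree $k$, Lemma 2.4 and Jackson's theorem give $\sup_B|U-T_kU|\le ck^{-n}$. Bernstein's interior inequality then gives
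$$\sup_{B_r}|\nabla(T_{2k}U-T_kU)|\le ck^{1-n}.$$
Summing over $k,2k,4k,\dots$ proves the estimate.

It remains to show that $\operatorname{proj}_jU\in\mathcal P_j$. By mollification we may assume that $U$ is a smooth solution near $B$. For $\partial^\alpha=\partial_{a_1b_1}\cdots\partial_{a_jb_j}$, integration by parts shows that $\partial^\alpha(1-|z|^2)^j\in\mathcal V_j$. Testing $U-\operatorname{proj}_jU$ against this polynomial yields
$$\partial^\alpha(\operatorname{proj}_jU)\int_B(1-|z|^2)^j\,dz=\int_B\partial^\alpha U\,(1-|z|^2)^j\,dz .$$
By (2.8), the right side is symmetric in all $2j$ indices. So the degree-$j$ part of $\operatorname{proj}_jU$ has the form $\sum_ia_i(v_i^Tzv_i)^j$ with $|v_i|=1$. An element of $\mathcal V_j$ is determined by its degree-$j$ part. By Lemma 2.4,
$$\operatorname{proj}_jU=\sum_ia_i\,q_j(v_i^Tzv_i)\in\mathcal P_j.\qquad\square$$

*Proof of Theorem 2.2, except for the lower bound.* Put $N=(2k+1)(4k+1)$. Choose unit vectors $v_1,\dots,v_N$, with orbits of size $|G|$, such that the $v_i^{\otimes4k}$ span the symmetric tensors of order $4k$. By contraction, their lower even powers also span. Thus any invariant $p\in\mathcal P_{2k}$ can be written, after averaging, as
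$$p(C)=\sum_{i=1}^N\sum_{H\in G}p_i\big((Hv_i)^TC\,Hv_i\big)$$
with univariate polynomials $p_i$.

Take $w_i=t_iv_i$, with $t_i>0$ chosen so that the intervals $t_i[\sqrt{1-r},\sqrt{1+r}]$ are disjoint. On the $i$-th interval prescribe
$$\tilde g(t)=2t_i^{-2}p_i'(t^2/t_i^2).$$
Then (2.7) equals $P_p$ on $\mathcal G_r$. Piecewise linear interpolation replaces $\tilde g$ by a ReLU network with arbitrarily small error. Since $N|G|\le ck^2$, Lemma 2.5 gives the upper bound in Part 2.

Applying this bound on smaller balls to radial mollifications of $U$ gives sufficiency in Part 1. For necessity, note that (2.7) is the stress of
$$U_{\rm net}(C)=\sum_i\varphi(\tilde w_i^TC\tilde w_i),\qquad \varphi'(t)=\tilde g(\sqrt t)/2 .$$
Each summand satisfies (2.8). These relations persist under locally uniform convergence of $\nabla U_{\rm net}=\frac12F^{-1}P$. $\square$

The lower bound is proved in the appendix. Lemma 2.5 also gives a learning rate towards the true stress. Its exponent is that of a three-dimensional regression problem, although the strain has six components.

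**Theorem 2.3** (Learnability of simplified DPK). *Let $U\in\mathcal C_n$ and $m\ge2$. Let $(F^l,\zeta^l)$, $l\le m$, be independent copies of $(F,\zeta)$, where $F$ has any law $\mu$ on $\mathcal G_r$. Assume $\mathbb E[\zeta\mid F]=0$ and $\mathbb E[\exp(|\zeta|^2/\nu^2)\mid F]\le2$. We observe $F^l$ and $P^l=P_U(F^l)+\zeta^l$.*

*There is a finite set of simplified DPK stresses, independent of $U$ and $\mu$, whose least-squares minimizer $P^*$ satisfies, with probability at least $1-\gamma$,*
$$\|P^*-P_U\|^2_{L^2(\mu)}\le c\Big(\frac{\log m}{m}\Big)^{\frac{2n-2}{2n+1}}+c\,\frac{\log(1/\gamma)}m .$$
*Here $c$ also depends on $\nu$.*

*Conversely, let $F=\sqrt C$ with $C$ uniform on $B_r$, and let $\zeta$ be an independent standard Gaussian matrix. For large $m$, every estimator has expected squared error at least $m^{-(2n-2)/(2n+1)}/(c\log m)$ for some $U\in\mathcal C_n$.*

## 3 Results for cubic crystals

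The two materials tested in [1], $\alpha$-Fe and NiAl, have as point group the 48 signed permutation matrices. In this section $G$ is that group. Write $a=(C_{11},C_{22},C_{33})$ and $u=(C_{23},C_{13},C_{12})$. The group permutes the pairs $(a_k,u_k)$ and changes an even number of the signs of the $u_k$.

### 3.1 The smallest virtual system

The experiments in [1] use between 480 and 2400 virtual atoms in the simplified network. For the full network, the exact number needed is as follows.

**Theorem 3.1** (Minimal cubic system). *The vectors $(1,0,0)$, $(1,1,0)$, $(1,1,1)$, rescaled to satisfy (A3), are admissible and generate 26 atoms. For any fixed system with fewer than 26 atoms, the stress of some invariant polynomial energy cannot be approximated arbitrarily well on $\mathcal D_\kappa$.*

*Proof.* Let $\mathcal R$ be the algebra generated by the power sums of the three blocks of $AC$. We show that it contains every invariant polynomial. Generators of these invariants are classical [19].

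Put $m_{pq}=\sum_ka_k^pu_k^{2q}$. The first block gives all $m_{p0}$, and in particular $\operatorname{tr}C$. The third block has the values $\operatorname{tr}C+2s\cdot u$, where $s\in\{\pm1\}^3$ and $s_1s_2s_3=1$. The second, third and fourth power sums of the numbers $s\cdot u$ are
$$4m_{01},\qquad 24u_1u_2u_3,\qquad 12m_{01}^2-8m_{02}.$$
So $\mathcal R$ contains $u_1u_2u_3$, $m_{01}$ and $m_{02}$. By Newton's identities it also contains $m_{03}$.

The second block has the values $\operatorname{tr}C-(a_k\pm2u_k)$. The third, fourth and fifth power sums of the numbers $a_k\pm2u_k$ are
$$2m_{30}+24m_{11},\qquad 2m_{40}+48m_{21}+32m_{02},\qquad 2m_{50}+80m_{31}+160m_{12}.$$
The cubic equation with roots $a_k$ expresses $m_{31}$ through $m_{21}$, $m_{11}$, $m_{01}$ and the $m_{p0}$. Hence $m_{pq}\in\mathcal R$ whenever $p+q\le3$. These sums generate the symmetric polynomials in the three pairs $(a_k,u_k^2)$ [20, Chapter II]. Every invariant has the form $S_1+u_1u_2u_3S_2$ with two such polynomials, which proves the claim.

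Invariant polynomials separate orbits, so (A1) holds. If $C$ and $E$ are as in (A2), all block power sums have zero derivative at $C$ along $E$. The same then holds for all invariant polynomials. Choose a polynomial with gradient $H\cdot E$ at $H\cdot C$ for every $H$. This prescription is consistent, because the stabilizer of $C$ fixes $E$. Its average over $G$ has gradient $E$ at $C$, so $|E|^2=0$.

For the converse, the orbits of types $(1,0,0)$, $(1,1,1)$ and $(1,1,0)$ have 6, 8 and 12 elements. Those of types $(1,t,0)$ and $(1,1,t)$, with $0<t\ne1$, have 24. All others have 48. A system with fewer than 26 atoms therefore falls into one of the rows below.

| Atoms | $E$ | $E'$ | Separating invariant |
|---|---|---|---|
| each has a zero coordinate | $a=0$, $u=(1,1,1)$ | $-E$ | $u_1u_2u_3$ |
| types $(1,0,0)$, $(1,1,1)$ | $a=u=(1,0,0)$ | same $a$, $u=(0,1,0)$ | $m_{11}$ |
| types $(1,1,0)$, $(1,1,1)$ | $a=(2,2,-4)$, $u=(1,1,0)$ | $-E$ | $m_{30}$ |
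| one orbit of type $(1,1,t)$ | $a=\frac{(2t,\,1-t,\,-1-t)}{t^2-1}$, $u=(\frac12,0,0)$ | $-E$ | $m_{11}$ |

In each row, $AE$ and $AE'$ agree up to a permutation in $\Sigma$. This is immediate in the first two rows. Up to scaling and uniform repetition, the blocks in the third row are $\{0,0,4,4,-4,-4\}$ and $\{0,0,4,-4\}$. The block in the last row is $\{\pm1,\pm(2t-1),\pm(2t+1)\}$.

So for small $\lambda>0$, every DPK energy takes the same value at $I+\lambda E$ and $I+\lambda E'$. The listed invariant, evaluated at $C-I$, does not. Now (2.3) gives a positive lower bound on the error. $\square$

### 3.2 An error floor for the simplified network

Let $U$ be the cubic energy that is a quadratic form in the Green strain $(C-I)/2$, with elastic constants $c_{11},c_{12},c_{44}$. For any simplified DPK, the difference $e=U-U_{\rm net}$ satisfies
$$\partial_{11}\partial_{22}e-\partial_{12}\partial_{12}e=(c_{12}-c_{44})/4 .$$
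Testing against $\psi\in C_c^\infty(B_r)$ with $\int\psi=1$ gives
$$|c_{12}-c_{44}|/4\le\sup_{B_r}|\nabla e|\int|\nabla\psi|.$$
The last integral can be made arbitrarily close to $6/r$, the ratio of the perimeter of $B_r$ to its volume. Therefore
$$\sup_{\mathcal G_r}|P-P_U|\ge\frac{r\sqrt{1-r}}{12}\,|c_{12}-c_{44}|,$$
whatever the number of atoms and the size of $\tilde g$. This bound concerns a full ball of strains, whereas the experiments in [1] vary two entries of $F$.

## 4 Conclusions

We have shown that a fixed virtual system suffices for DPK on compact sets of invertible deformations, with a network size that is optimal up to one logarithm. Ten weight vectors are enough for every finite group, and 26 atoms is the exact minimum for a fixed system with full cubic symmetry. The simplified network is limited to the Cauchy relations, and within that class its rates on a ball are determined up to logarithms.

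These results concern representation and statistics. The constants in Theorem 2.1 may be large, the weights are not uniformly bounded, and we make no claim about training by gradient descent.

## Appendix

Both remaining lower bounds use one family of oscillating solutions of (2.8). We construct it first.

**Lemma A.1.** *For each large integer $k$ there are an integer $J\asymp k^3$, a number $b\asymp k^{1-n}(J\log k)^{-1/2}$, a set $\mathcal S\subset\{\pm1\}^J$ with $|\mathcal S|\ge2^{J-1}$, and energies $U_s\in\mathcal C_n$ for $s\in\mathcal S$, such that*
$$\sup_{B_r}|\nabla U_s|\le ck^{1-n},\qquad s_j\,\ell_j(\operatorname{tr}\nabla U_s)\ge b/4,\qquad \sum_{j\le J}\ell_j(u)^2\le c\|u\|_{L^2(B_r)}^2 .$$
*Here $\ell_j(u)=\int u\,\chi\cos\langle Y_j,C\rangle\,dC$, where $\chi\in C_c^\infty(B_r)$ is fixed and $|Y_j|\le2k$.*

*Proof.* Take a real $\chi$ with $\int\chi=1$. Let $\Gamma=G/(G\cap\{\pm I\})$. Choose a closed spherical cap whose images under $\Gamma$ are disjoint in the projective plane.

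The matrices $t\,v\otimes v$, with $t\in[k,2k]$ and $v$ in the cap, form a three-dimensional set. For fixed $\Lambda$ and large $k$, it contains $J\asymp k^3$ points $Y_j=t_jv_j\otimes v_j$ such that all the $\pm H\cdot Y_j$, $H\in\Gamma$, are at mutual distance at least $\Lambda$. Put
$$U_s=b\sum_{j}\sum_{H\in\Gamma}\frac{s_j}{t_j}\sin\langle H\cdot Y_j,C\rangle,\qquad\text{so that}\qquad \operatorname{tr}\nabla U_s=b\sum_j\sum_{H\in\Gamma}s_j\cos\langle H\cdot Y_j,C\rangle .$$
These energies are invariant and solve (2.8).

The transform $\hat\chi$ decays rapidly, so $\ell_j(\operatorname{tr}\nabla U_s)=b\,(s_j/2+O(\Lambda^{-7}))$. A large fixed $\Lambda$ gives the second inequality. In the same way, the Gram matrix of the functions $\chi\cos\langle Y_j,C\rangle$ has bounded absolute row sums. This gives the third inequality.

Now choose $s$ uniformly at random. At a fixed point, a derivative of $U_s$ of order $p\le n$ is a sum of $J$ independent centered terms, each bounded by $cbk^{p-1}$. Apply Hoeffding's inequality on a grid of mesh $k^{-3}$ in $B_R$, which has $O(k^{18})$ points. With probability at least $1/2$, all these derivatives are at most $cbk^{p-1}\sqrt{J\log k}$ on the grid. Between grid points they vary by at most $cbJk^{p-3}\le cbk^p$, which is smaller.

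Let $\mathcal S$ be this event, and take $b$ to be a small fixed multiple of $k^{1-n}(J\log k)^{-1/2}$. $\square$

Below we use the fact that a Hamming ball of radius $J/10$ has at most $2^{0.47J}$ points.

*Proof of the lower bound in Theorem 2.2.* We follow the sign-counting method of [17]. Suppose every $U_s$, $s\in\mathcal S$, is approximated with stress error at most $\epsilon_0b\sqrt J$ by a simplified DPK with at most $M$ atoms. Let $u_s=\operatorname{tr}\nabla U_{\rm net}$ for that network. It is a sum of at most $M$ continuous functions, each of one variable $v_i^TCv_i$. Also $|u_s|\le c$ on $B_r$.

By Lemma A.1,
$$\sum_j\ell_j(u_s-\operatorname{tr}\nabla U_s)^2\le c\,\epsilon_0^2b^2J.$$
So for small fixed $\epsilon_0$, we have $s_j\ell_j(u_s)\ge b/8$ for at least $9J/10$ indices $j$.

There are polynomials $p_j$ of degree at most $K=\lceil ck\rceil$ that approximate $\chi\cos\langle Y_j,C\rangle$ on $B_r$ within $ck^{-n-3}=o(b)$. To obtain them, use Jackson's theorem for $\chi$ and Taylor's formula for the cosine. Hence $\int_{B_r}u_sp_j$ has sign $s_j$ for the same indices. As $s$ ranges over $\mathcal S$, these integrals realize at least $2^{0.53J-1}$ sign patterns.

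The integrals depend only on the $L^2(B_r)$ projection of $u_s$ onto polynomials of degree at most $K$. Expand each univariate function in the polynomials $q_l$, and use Lemma 2.4 on $B_r$. The projection then has the form
$$\sum_{i\le M}\sum_{l\le K}a_{il}(v_i^TCv_i)^l .$$
So the $J$ integrals are fixed polynomials of degree at most $2K+1$ in the $p=M(K+4)$ variables $a_{il}$, $v_i$.

If $p\le J$, Warren's bound (see [13]) allows at most $(8e(2K+1)J/p)^p$ sign patterns. Whether or not $p\le J$, we conclude that $J\le cMk\log k$, that is, $k^2\le cM\log k$.

This fails when $k$ is a large fixed multiple of $\sqrt{M\log M}$. For that $k$, some $U_s$ cannot be approximated within
$$\epsilon_0b\sqrt J\asymp k^{1-n}(\log k)^{-1/2}\asymp M^{-(n-1)/2}(\log M)^{-n/2}.\qquad\square$$

*Proof of Theorem 2.3.* The stresses of the polynomials from Lemma 2.5 lie in a fixed ball, for the supremum norm on $\mathcal G_r$, of a space of dimension at most $ck^3$. Take a $k^{1-n}$-net of that ball. Replace each element by a simplified DPK within $k^{1-n}$, as in the proof of Theorem 2.2. We obtain a uniformly bounded set $\mathcal N$ with
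$$\log|\mathcal N|\le ck^3\log(2k),$$
which approximates every $P_U$, $U\in\mathcal C_n$, within $ck^{1-n}$.

For $P\in\mathcal N$, put $\Delta=P-P_U$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The excess loss $Z=|\Delta(F)|^2-2\langle\Delta(F),\zeta\rangle$ satisfies
$$\mathbb EZ=\|\Delta\|^2,\qquad \mathbb E|Z|^q\le q!\,c^q\|\Delta\|^2\quad(q\ge2).$$
By Bernstein's inequality and a union bound, with probability at least $1-\gamma$,
$$\Big|\frac1m\sum_lZ^l-\|\Delta\|^2\Big|\le\frac12\|\Delta\|^2+\frac{c\log(2|\mathcal N|/\gamma)}m\qquad\text{for all }P\in\mathcal N .$$
Consequently,
$$\|P^*-P_U\|^2\le ck^{2-2n}+c\,\frac{k^3\log(2k)+\log(1/\gamma)}m .$$
The choice $k=\lceil(m/\log m)^{1/(2n+1)}\rceil$ proves the upper bound.

For the converse, select greedily at least $2^{J/2}$ elements of $\mathcal S$ at mutual Hamming distance greater than $J/10$. If $s_j\ne s_j'$, then $|\ell_j(\operatorname{tr}\nabla(U_s-U_{s'}))|\ge b/2$. So Lemma A.1 gives, for distinct selected $s$ and $s'$,
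$$\frac{k^{2-2n}}{c\log k}\le\|P_{U_s}-P_{U_{s'}}\|^2\le ck^{2-2n}.$$
The Kullback-Leibler divergence between the two laws of the sample is at most $cmk^{2-2n}$. Take $k=\lceil c_1m^{1/(2n+1)}\rceil$, with $c_1$ so large that this is at most $J/100$. Fano's inequality [21, Chapter 2] then bounds the minimax squared error below by $k^{2-2n}/(c\log k)$, as claimed. $\square$
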